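# Counting the solutions of Gaussian mixture moment systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of moments fits a mixture of $k$ univariate Gaussians by solving $3k-1$ polynomial equations. Up to relabeling, the number $N_k$ of complex solutions is $9$ for $k=2$ and $225$ for $k=3$. It has been computed numerically for $k=4$, and no further value is known. We prove that $(9-o(1))\,k\le N_k^{1/k}<9.5\,k$. We also show that the statistically meaningful solutions can be almost as numerous: on an open set of moments, at least $k!$ distinct Gaussian $k$-mixtures share their first $3k-1$ moments. Finally, we show that for generic known weights the mixed volume bound of Lindberg, Améndola and Rodriguez is the exact number of solutions.

**Key words:** Gaussian mixture models, method of moments, identifiability degree, sparse polynomial systems

## 1. Introduction

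A mixture of $k$ univariate Gaussians is a distribution $\sum_{i=1}^k\lambda_i\,\mathcal N(\mu_i,s_i)$ with positive weights $\lambda_i$ summing to one, real means $\mu_i$ and positive variances $s_i$. It has $3k-1$ parameters. The *method of moments* estimates them by equating the first $3k-1$ moments of the mixture with those of the data. The resulting polynomial system has several solutions, and their number governs both the cost and the ambiguity of the method.

**Problem 1.1.** For generic moments $m_1,\dots,m_{3k-1}$, what is the number $N_k$ of complex solutions up to relabeling? How many of them can be actual mixtures?

The number $N_k$ is called the *identifiability degree*. Pearson [13] found $N_2=9$ in 1894. Améndola, Faugère and Sturmfels computed $N_3=225$ and proposed, as a guess, the formula $N_k=((2k-1)!!)^2$ [1, Conjecture 15]. That $N_k$ is finite and nonzero was proved in [3]. For $k=4$, a monodromy computation [2] found $10350$ solutions, fewer than the predicted $11025$. Other two-parameter families have been studied numerically in [9], and the lack of a general formula is noted in [7].

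Lindberg, Améndola and Rodriguez [11] approached such systems through polyhedral geometry. When the weights are known, they bound the number of solutions by the mixed volume $(2k-1)!!\,k!$. For unknown weights, they point out that the count is open for $k\geq5$ and identify this system as the bottleneck of their recovery algorithm.

**Example 1.2.** Pearson's crab data gave two $2$-mixtures with the same five moments, and [11] exhibits two $3$-mixtures with the same eight moments. We will see that eight $3$-mixtures can share eight moments, and that $2240$ different $6$-mixtures can share seventeen.

### 1.1. Contributions

Our main result determines $N_k^{1/k}$ asymptotically to within six percent.

**Theorem 1.3.** *We have $N_k<(9.5\,k)^k$ for every $k$, and*
$$\liminf_{k\to\infty}\frac{N_k^{1/k}}{k}\ \ge\ 9 .$$

Thus $N_k$ grows like $k!$ up to an exponential factor, whereas the formula proposed in [1] grows like $(k!)^2$. Bézout's theorem and the degree of the Gaussian moment surface [1] already give an upper bound of about $(12.3\,k)^k$. The main difficulty is the lower bound, and we know of no earlier one that grows with $k$. We do not obtain an exact formula, and we do not prove that the limit exists.

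One might hope that positivity leaves only a few candidates. It does not.

**Theorem 1.4.** *There is a nonempty open set of vectors $(m_1,\dots,m_{3k-1})\in\mathbb R^{3k-1}$, each of which is the moment vector of at least*
$$\prod_{i=0}^{k-1}\Big\lceil\frac{3i+1}{2}\Big\rceil=1\cdot2\cdot4\cdot5\cdot7\cdot8\cdots\ \ge\ k!$$
*distinct Gaussian $k$-mixtures.*

By the two theorems, the largest number of mixtures with the same generic $3k-1$ moments is $k!\,e^{\Theta(k)}$. In contrast, $3k+2$ moments determine a generic mixture [11], and $4k-2$ moments determine every mixture [12]. In Section 6 we also show that the known-weight bound of [11] is attained.

The degenerations we use are in the spirit of polyhedral homotopies [10] and of the tropical approach to secant varieties [6]. Bounding multiplicities by differentiating along a vector field, as we do for Proposition 5.4, is a standard device; see [8].

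## 2. Preliminaries

### 2.1. Method of moments

The moments $M_j(\mu,s)$ of $\mathcal N(\mu,s)$ satisfy
$$M_0=1,\qquad M_1=\mu,\qquad M_{j+1}=\mu M_j+j\,s\,M_{j-1}.\tag{2.1}$$
We have $M_j(r\mu,r^2s)=r^jM_j(\mu,s)$ and $\partial_\mu M_j=jM_{j-1}$.

Two consecutive polynomials $M_j,M_{j+1}$ have no common zero other than the origin. Indeed, $M_j=\mu^j$ when $s=0$, and when $s\neq0$, running (2.1) backwards would give $M_0=0$.

For $\theta=(\lambda_i,\mu_i,s_i)_{i\in[k]}\in\mathbb C^{3k}$, put $\Phi_j(\theta)=\sum_i\lambda_iM_j(\mu_i,s_i)$. We allow the list of moments to start at any order $a\geq0$, and consider the square system
$$F(k,a):\qquad \Phi_j(\theta)=m_j,\qquad a\le j<a+3k .$$
Problem 1.1 concerns $F(k,0)$. The normalization $m_0=1$ amounts to rescaling the weights.

### 2.2. Genericity

A property is *generic* if it holds outside a proper algebraic subset. A solution of a square system is *nonsingular* if the Jacobian is invertible there. The *degree* of a polynomial map $\mathbb C^n\to\mathbb C^n$ is the size of its generic fiber. A generic fiber consists of nonsingular points and avoids any prescribed proper subvariety. No fiber contains more nonsingular points than the degree.

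At a nonsingular solution of $F(k,a)$ the pairs $(\mu_i,s_i)$ are distinct, so relabeling acts freely. We write $k!\,N(k,a)$ for the degree of $(\Phi_a,\dots,\Phi_{a+3k-1})$. Thus $N_k=N(k,0)$.

We use the *weighted Bézout theorem*. Suppose $n$ polynomials in $n$ variables of weights $e_i$ are weighted homogeneous of degrees $d_i$ and have no common zero except the origin. Then they define a finite map of degree $\prod d_i/\prod e_i$.

### 2.3. Mixed volumes and the BKK bound

Consider $n$ equations in $n$ unknowns with Newton polytopes $P_1,\dots,P_n$. For $w\in\mathbb R^n$, the *face system* keeps the terms of maximal $w$-weight in each equation. We need three facts; see [4] and [5, Chapter 7].

**(B1)** For generic coefficients, the number of solutions in the torus $(\mathbb C^*)^n$ is the mixed volume $\mathrm{MVol}(P_1,\dots,P_n)$.

**(B2)** The same count holds, with multiplicities, whenever no face system with $w\neq0$ has a solution in the torus.

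**(B3)** We have $\mathrm{MVol}(P_1,\dots,P_n)=\sum_w h(w)\,V_w$, where $w$ ranges over primitive integer vectors. Here $h(w)$ is the maximum of $w$ on $P_1$, and $V_w$ is the lattice mixed volume of the $w$-faces of $P_2,\dots,P_n$.

By (B1), $V_w$ counts the torus solutions of the generic face system of the last $n-1$ equations, modulo the one-parameter subgroup $w$. If $0\in P_1$, every term in (B3) is nonnegative.

## 3. An upper bound for the identifiability degree

The moment equations are homogeneous for a one-parameter family of gradings. Each grading gives a bound.

**Theorem 3.1.** *Let $d=3k-1$. For every positive rational $\kappa$,*
$$N_k\le\frac1{k!}\left(\frac{\binom d2}{\kappa(\kappa+d-1)(\kappa+d)}\right)^{k}\ \prod_{j=0}^{d}(\kappa+j).$$

*Proof.* Write $\kappa=p/q$ with positive integers $p,q$, and give $\lambda,\mu,s$ the weights $p,q,2q$. Then $\lambda M_j$ has degree $w_j=p+qj$. Put
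$$P=\mathbb C[\lambda,\lambda M_{d-1},\lambda M_d]\ \subseteq\ A=\mathbb C[\lambda M_0,\dots,\lambda M_d].$$

By the weighted Bézout theorem, $\mathbb C[\mu,s]$ is finite of rank $\binom d2$ over $\mathbb C[M_{d-1},M_d]$. So for $j\le d-1$ there is a weighted homogeneous relation
$$M_j^e+\sum_{l=1}^e c_l(M_{d-1},M_d)\,M_j^{e-l}=0.$$
Comparing weights shows that $c_l$ has ordinary degree at most $l$. After multiplying by $\lambda^e$, we see that $\lambda M_j$ is integral over $P$. The fraction field of $A$ is $\mathbb C(\lambda,\mu,s)$, so $A$ is a finite $P$-module of rank $\binom d2$. Hence the Hilbert series of $B=A^{\otimes k}$ satisfies
$$\lim_{t\to1^-}(1-t)^{3k}\,\mathrm{Hilb}_B(t)=\left(\frac{\binom d2}{w_0w_{d-1}w_d}\right)^k.$$

The ring $B$ contains $S=\mathbb C[\Phi_0,\dots,\Phi_d]$. Since $N_k\geq 1$ by [3], this is a polynomial ring with generators of degrees $w_0,\dots,w_d$. The extension of fraction fields has degree $k!\,N_k$, so $B$ contains $k!\,N_k$ homogeneous elements that are linearly independent over $S$. The limit above is therefore at least $k!\,N_k/\prod_jw_j$. The powers of $q$ cancel. $\square$

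**Corollary 3.2.** *We have $N_k\le\big(\tfrac{81\sqrt3}{2e^2}\,k\big)^k<(9.5\,k)^k$. In particular, $N_k<((2k-1)!!)^2$ for all $k\ge18$.*

*Proof.* Put $n=3k$ and $\kappa=n/2$. Then
$$\prod_{j=0}^{d}(\kappa+j)\le\exp\int_{n/2}^{3n/2}\log t\,dt=\Big(\frac{3^{3/2}\,n}{2e}\Big)^n,$$
$$\frac{\binom d2}{\kappa(\kappa+d-1)(\kappa+d)}\le\frac{n^2}{2\kappa(\kappa+n)^2}=\frac4{9n}.$$
Together with $k!\ge(k/e)^k$, this gives the first claim. Concavity of the logarithm gives $(2k-1)!!\ge(2k/e)^k$, and $4k/e^2>9.5$ for $k\geq18$. $\square$

## 4. Statistically meaningful solutions

Components of very different scales affect different ranges of moments. This lets us glue the solutions of smaller systems.

**Lemma 4.1 (Gluing).** *Suppose that, for some right-hand sides, $F(k,a)$ has $n'$ and $F(k',a+3k)$ has $n''$ nonsingular solutions up to relabeling. Then for some right-hand side $F(k+k',a)$ has at least $n'n''$ nonsingular solutions up to relabeling. In particular,*
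$$N(k+k',a)\ge N(k,a)\,N(k',a+3k).$$
*If the given solutions are real with positive weights, the new ones can be taken real with positive weights.*

*Proof.* Let $c=a+3k$, let $m',m''$ be the two right-hand sides, and let $\varepsilon>0$. Take $\theta'$ as the first $k$ components. Obtain the last $k'$ components from $\theta''$ by the scaling
$$(\lambda,\mu,s)\mapsto(\varepsilon^{2c-1}\lambda,\ \varepsilon^{-2}\mu,\ \varepsilon^{-4}s).$$
Put $m_j=m'_j$ for $j<c$, and $m_j=\varepsilon^{2(c-j)-1}m''_j$ for $j\ge c$. Then $F(k+k',a)$ becomes
$$\Phi_j(\theta')+\varepsilon^{2(c-j)-1}\Phi_j(\theta'')=m_j'\qquad(j<c),$$
$$\varepsilon^{2(j-c)+1}\Phi_j(\theta')+\Phi_j(\theta'')=m_j''\qquad(j\ge c).$$
At $\varepsilon=0$ the system decouples. By the implicit function theorem, each pair of nonsingular solutions persists for small $\varepsilon$, and real pairs stay real.

No component of $\theta''$ has $(\mu,s)=(0,0)$, since its weight would then give a zero column of the Jacobian. So the last $k'$ pairs $(\mu_i,s_i)$ tend to infinity while the first $k$ stay bounded. Different pairs of solutions therefore remain different up to relabeling. $\square$

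**Lemma 4.2.** *Let $n\geq1$. With right-hand side $(1,0,-n)$, the system $F(1,n-1)$ has $n$ real nonsingular solutions, and $\lceil n/2\rceil$ of them have $\lambda>0$.*

*Proof.* The polynomial $\mathrm{He}_j(\mu)=M_j(\mu,-1)$ is the $j$th Hermite polynomial. By (2.1), the three equations generate the same ideal as
$$s+1,\qquad \mathrm{He}_n(\mu),\qquad \lambda\,\mathrm{He}_{n-1}(\mu)-1.$$
The roots of $\mathrm{He}_n$ are real and simple. By interlacing, $\mathrm{He}_{n-1}$ alternates in sign on them, and it is positive at the largest. $\square$

The two lemmas show that $N(k,a)\ge1$ for all $k$ and $a$. The negative variance in Lemma 4.2 is harmless, because it can be removed by adding Gaussian noise.

*Proof of Theorem 1.4.* Glue the systems of Lemma 4.2 for $n=1,4,\dots,3k-2$. We obtain a real right-hand side for which $F(k,0)$ has at least $\prod_i\lceil(3i+1)/2\rceil$ real nonsingular solutions with positive weights, up to relabeling.

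Replacing every $s_i$ by $s_i+T$ changes the moments by the invertible linear map
$$m_j\mapsto\sum_{l\le j}\binom jl\, m_l\,M_{j-l}(0,T).$$
For large $T$, all variances in all of these solutions become positive. Now divide the weights and the moments by $m_0>0$. The solutions are nonsingular, so they persist for all nearby values of $m_1,\dots,m_{3k-1}$. They define distinct distributions by [14]. Finally, $\lceil(3i+1)/2\rceil\ge i+1$. $\square$

## 5. A lower bound for the identifiability degree

Gluing single components only gives $N_k\ge1\cdot4\cdots(3k-2)$, which is about $(1.1\,k)^k$. To reach the constant $9$, we glue blocks of $b$ components and let $b$ grow.

**Theorem 5.1.** *Fix $b\ge1$. As $a\to\infty$,*
$$N(b,a)\ \ge\ \frac{(3b+1)^{b-1}}{b!}\,a^b-O(a^{b-1}).$$

Throughout, implied constants depend only on $b$. The proofs of the three auxiliary results below are in Section 7.

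### 5.1. A relaxed moment system

Put $H_j(x)=M_j(x,1)$, so that $M_j(rx,r^2)=r^jH_j(x)$. Let $L(x,a)$ be the two-dimensional space of sequences $(u_j)_{j\ge0}$ with
$$u_{j+1}=x\,u_j+(a+j)\,u_{j-1}\qquad(j\geq1).$$
It contains the sequence $(H_{a+j}(x))_{j\geq 0}$. We relax $F(b,a)$ by allowing every sequence in this space:
$$\sum_{i=1}^b r_i^{\,j}\,u^{(i)}_j=m_j,\qquad 0\le j<3b,\qquad u^{(i)}\in L(x_i,a).\tag{5.1}$$
For fixed $x_1,\dots,x_b$ this is a square system. Its unknowns are the $r_i$ and the coordinates $\alpha_i,\beta_i$ of $u^{(i)}$ in a basis of $L(x_i,a)$.

Its Newton polytopes are those of the sparse system
$$\sum_{i=1}^b r_i^{\,j}\,(c_{ij}\alpha_i+c'_{ij}\beta_i)=m_j,\qquad0\le j<3b.\tag{5.2}$$
Let $Z_b$ be their mixed volume.

**Lemma 5.2.** $Z_b\ge2^b(3b+1)^{b-1}$.

### 5.2. The relaxed system attains its mixed volume

The coefficients of (5.1) are far from generic, so (B1) does not apply. The following bound on cancellation replaces genericity.

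**Proposition 5.3.** *Let $a,x_1,\dots,x_p$ be algebraically independent over $\mathbb Q$. Let $r_i\neq0$, and let $u^{(i)}\in L(x_i,a)$ be not all zero. Then $\sum_{i=1}^pr_i^{\,j}u^{(i)}_j\neq0$ for some $j$ with $0\le j\le3p-2$.*

The tuples $(a,x)$ for which the conclusion fails form a constructible set defined over $\mathbb Q$. By the proposition, this set lies in a hypersurface. Shifting a nonzero sequence in $L(x,a)$ by $j_0$ places gives a nonzero sequence in $L(x,a+j_0)$ when $a>0$. So for all large integers $a$ and generic $x_1,\dots,x_b$ we have:

$(\ast)$ *No sum of $p\geq 1$ terms $r_i^{\,j}u_j^{(i)}$, with distinct $i$, $r_i\neq0$ and $u^{(i)}\ne0$, vanishes at $3p-1$ consecutive indices in $[0,3b)$.*

**Claim.** *For such $a$ and $x$, and generic $m$, the system (5.1) has at least $Z_b$ nonsingular solutions.*

*Proof.* Choose bases in which all coefficients are nonzero. By (B2), it suffices to show that no face system with $w\neq0$ has a torus solution. Define affine functions of $j$ by
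$$\ell_0(j)=0,\qquad \ell_i(j)=\max\{w(\alpha_i),w(\beta_i)\}+j\,w(r_i)\quad(i\in[b]).$$
The $j$th face equation contains $m_j$ exactly when $\ell_0(j)$ is maximal. It contains the $i$th term exactly when $\ell_i(j)$ is maximal. At a torus point that term is $r_i^{\,j}\tilde u^{(i)}_j$, where $\tilde u^{(i)}\in L(x_i,a)$ is nonzero and independent of $j$.

Group the indices $0,\dots,b$ according to the function $\ell_i$, and let $g$ be the number of groups. If $g=1$, then some $\alpha_i$ or $\beta_i$ is absent from the face system, because $w\neq0$. There are then fewer than $3b$ unknowns, so there is no solution for generic $m$.

Let $g\ge2$, and suppose there is a solution. At most $g-1$ values of $j$ are break points of $\max_i\ell_i$. At every other $j$ a single group is maximal, and for each group these $j$ form an interval.

- For the group containing $0$ and $p$ further indices, the interval has at most $3p$ elements, because $m$ is generic.
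- For any other group, of size $p$, it has at most $3p-2$ elements, by $(\ast)$.

Counting all $j$ gives $3b\le3b-2(g-1)+(g-1)$, a contradiction. $\square$

### 5.3. Returning to Gaussians

A solution of (5.1) comes from Gaussians when
$$\frac{u_1^{(i)}}{u_0^{(i)}}=\frac{H_{a+1}(x_i)}{H_a(x_i)}\qquad\text{for all } i.$$
These are $b$ further equations, of degree about $a$, and we now let the $x_i$ vary to satisfy them. Each equation multiplies the count by about $a$.

**Proposition 5.4.** *As $a\to\infty$, we have $2^b\,b!\,N(b,a)\ge Z_b\,a^b-O(a^{b-1})$.*

Theorem 5.1 follows from Lemma 5.2 and Proposition 5.4.

*Proof of Theorem 1.3.* The upper bound is Corollary 3.2. For the lower bound, fix $b$ and put $c_b=(3b+1)^{b-1}/b!$. By Theorem 5.1 there is an $i_0$ such that $N(b,3bi)\ge\frac12c_b(3bi)^b$ for all $i\ge i_0$. Let $t=\lfloor k/b\rfloor$. Since every $N(\cdot,\cdot)$ is at least one, Lemma 4.1 gives
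$$N_k\ge\prod_{i=i_0}^{t-1}\tfrac12\,c_b\,(3bi)^b .$$
By Stirling's formula,
$$\liminf_{k\to\infty}\frac{N_k^{1/k}}{k}\ge\frac3e\Big(\frac{c_b}2\Big)^{1/b}.$$
As $b\to\infty$ we have $c_b^{1/b}\to3e$, so the right side tends to $9$. $\square$

## 6. Known weights and outlook

### 6.1. The $\bar\lambda$-weighted model

When the weights are fixed, the unknowns are the $\mu_i$ and $s_i$, and the equations are $\Phi_j=m_j$ for $j\in[2k]$.

**Theorem 6.1.** *For generic weights $\bar\lambda$ and generic moments, this system has exactly $(2k-1)!!\,k!$ complex solutions.*

*Proof.* We have $(2k)!/2^k=(2k-1)!!\,k!$. By the weighted Bézout theorem, it suffices to show that $\Phi_1=\dots=\Phi_{2k}=0$ has only the zero solution. The weights for which this fails form a closed cone. So it is enough to check one weight vector over the field of Puiseux series in $\varepsilon$, and we take $\bar\lambda_i=\varepsilon^i$.

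Suppose a solution has $g\ge1$ nonzero pairs $(\mu_i,s_i)$. Write each as $(\varepsilon^{\rho_i}\tilde\mu_i,\varepsilon^{2\rho_i}\tilde s_i)$, where $(\tilde\mu_i,\tilde s_i)$ has a finite nonzero value $z_i$ at $\varepsilon=0$. The $i$th term of $\Phi_j$ has order at least $i+j\rho_i$, with equality unless $M_j(z_i)=0$.

These $g$ affine functions of $j$ are distinct, so their minimum has at most $g-1$ break points. If the $i$th function is the unique minimum at $j\in[2k]$, then $M_j(z_i)=0$. This cannot happen for two consecutive values of $j$, so it happens at most once for each $i$. Hence $2k\le2g-1$, which is impossible. $\square$

**Remark 6.2.** The multivariate algorithm of [11] solves one system with unknown weights, followed by systems with known weights. For $k\ge36$ we have $(2k-1)!!\,k!\ge(2k^2/e^2)^k>N_k$. So, up to relabeling, the first system has fewer solutions than the later ones.

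### 6.2. Outlook and future directions

The table compares our bounds with the known values. The value for $k=4$ is the numerical count of [2].

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Mixtures from Theorem 1.4 | 2 | 8 | 40 | 280 |
| $N_k$ | 9 | 225 | 10350 | unknown |
| Theorem 3.1 with $\kappa=2,4,6,7$ | 35 | 1984 | 159311 | $<1.7\cdot10^7$ |

For $k\le4$ the upper bound exceeds $N_k$ by a factor close to $k^2$. This suggests that $N_k^{1/k}/k$ converges to the best constant obtainable from Theorem 3.1, which is about $9.485$. We have not proved this. Our lower bound only uses blocks of bounded size, and closing the gap seems to require control of cancellation among a number of complex Gaussians proportional to $k$.

## 7. Supplementary material

### 7.1. Proof of Lemma 5.2

Consider the variant of (5.2) with one more unknown $\beta_0$, with right-hand side $m_j+m'_j\beta_0$, and with $0\le j\le3b$. Let $Y_b$ be its mixed volume. We have $Y_0=Z_0=1$. Shifting the range of $j$ changes neither count, since powers of $r_i$ can be absorbed into $\alpha_i$ and $\beta_i$.

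Apply (B3) to (5.2), with the equation $j=0$ as the first. Let $I\subseteq[b]$ have size $p\geq1$. Define $w$ by $w(r_i)=-1$ and $w(\alpha_i)=w(\beta_i)=3p-1$ for $i\in I$, with all other weights zero. Then $h(w)=3p-1$. The terms indexed by $I$ have weight $3p-1-j$ in equation $j$.

Fix $i_0\in I$, and use the subgroup $w$ to set $r_{i_0}=1$. The generic face system splits into three parts.

- The equations $1\le j\le3p-2$ contain only the terms in $I$. After division by $\alpha_{i_0}$, they form a system of the type counted by $Y_{p-1}$.
- The equations $j\ge3p$ contain only the other terms and the right-hand side. They have $Z_{b-p}$ solutions.
- The equation $j=3p-1$ then determines a unique nonzero value of $\alpha_{i_0}$.

So $V_w=Y_{p-1}Z_{b-p}$. For the variant, the same $w$ gives $V_w=Y_{p-1}Y_{b-p}$. The variant also has the vector with weight one on $\beta_0$ and on all $\alpha_i,\beta_i$, and weight zero on the $r_i$. For this vector $h(w)=1$, and setting $\beta_0=1$ shows that $V_w=Z_b$. Hence, for $b\geq 1$,
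$$Z_b\ge\sum_{p=1}^b\binom bp(3p-1)\,Y_{p-1}Z_{b-p},\qquad Y_b\ge Z_b+\sum_{p=1}^b\binom bp(3p-1)\,Y_{p-1}Y_{b-p}.$$

Define $z_b$ and $y_b$ by the corresponding equalities, with $z_0=y_0=1$. By induction, $Z_b\ge z_b$ and $Y_b\geq y_b$. The exponential generating functions $z(v)$ and $y(v)$ satisfy
$$z=1+\Gamma z,\qquad y=z+\Gamma y,\qquad\text{where }\ \Gamma=\sum_{p\ge1}(3p-1)\,y_{p-1}\frac{v^p}{p!}.$$
Thus $\Gamma=1-1/z$ and $y=z^2$. The identity $\Gamma'=2y+3vy'$ becomes $z'/z=(2vz^3)'$, so $z=\exp(2vz^3)$. Lagrange inversion gives $z_b=2^b(3b+1)^{b-1}$. $\square$

### 7.2. Proof of Proposition 5.3

We begin with a Wronskian-type lemma.

**Lemma 7.1.** *Let $\gamma_1,\dots,\gamma_p\in\mathbb C$ be algebraically independent over $\mathbb Q$. Let $\nu_i,c_i\in\mathbb C$, with the $c_i$ not all zero. Then $f(\tau)=\sum_ic_i\exp(\nu_i\tau+\gamma_i\tau^2)$ vanishes to order at most $2p-2$ at $\tau=0$.*

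*Proof.* We may assume that all $c_i$ are nonzero. Put $g_i=\exp(\nu_i\tau+\gamma_i\tau^2)$, and suppose $f=O(\tau^{2p-1})$. For $l=2,\dots,p$, choose a derivation $D_l$ of the field $\mathbb C$ with $D_l\gamma_i=\delta_{li}$. Applying it to the Taylor coefficients of $f$ gives
$$c_l\tau^2g_l+\sum_i\big(D_lc_i+\tau\, c_iD_l\nu_i\big)g_i=O(\tau^{2p-1}).$$
Together with $f$ itself, these relations say that $Q(\tau)\,(g_1,\dots,g_p)^T=O(\tau^{2p-1})$ for a square polynomial matrix $Q$. Its determinant has degree $2p-2$ and leading coefficient $c_1\cdots c_p$. Multiplying by the adjugate gives $g_1\det Q=O(\tau^{2p-1})$. This is impossible, since $g_1(0)=1$. $\square$

We now prove the proposition. The exceptional set is constructible over $\mathbb Q$. So it suffices to treat one algebraically independent tuple in one algebraically closed field of characteristic zero. We use Puiseux series in $\varepsilon$ and take
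$$a=\varepsilon^{-2},\qquad x_i=(z_i-z_i^{-1})/\varepsilon,$$
with $z_1,\dots,z_p\in\mathbb C$ algebraically independent.

Suppose that $v_j=\sum_ir_i^{\,j}u_j^{(i)}$ vanishes for $0\le j\le3p-2$. All the data lie in a complete field $\mathbb C((\varepsilon^{1/e}))$. Let $\mathcal O$ be its valuation ring, and let $|\cdot|$ be its absolute value, with $|\varepsilon|<1$. Replace $u_j^{(i)}$ by $\varepsilon^ju_j^{(i)}$ and $r_i$ by $r_i/\varepsilon$. The recurrence becomes
$$u_{j+1}=(z_i-z_i^{-1})\,u_j+(1+j\varepsilon^2)\,u_{j-1}.\tag{7.1}$$

**Step 1: a basis of solutions.** Let $\zeta\in\{z_i,-z_i^{-1}\}$. There is a unique series $\rho\in\mathbb C[[t,h]]$ with $\rho(0,0)=\zeta$ and
$$\rho(t+h,h)=z_i-z_i^{-1}+\frac{1+t}{\rho(t,h)}.$$
Indeed, for $n\geq1$ its homogeneous part $\rho_n$ is found by solving for $\rho_n(t+h,h)+\zeta^{-2}\rho_n(t,h)$ in terms of the lower parts. This linear operator is invertible, because the shift is unipotent and $1+\zeta^{-2}\neq0$. The coefficient of $t$ in $\log(\rho/\zeta)$ is $1/(1+\zeta^2)$.

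The sequence $u_j=\prod_{l=1}^j\rho(l\varepsilon^2,\varepsilon^2)$ solves (7.1). A monomial $t^nh^{n'}$ of $\log(\rho/\zeta)$ contributes to $\log(u_j/\zeta^j)$ a polynomial in $j$ of degree $n+1$, without constant term, multiplied by $\varepsilon^{2n+2n'}$. In terms of $\tau=\varepsilon j$, this contribution is divisible by $\varepsilon$ unless $(n,n')=(1,0)$. Hence
$$u_j=\zeta^jE_\zeta(\varepsilon j),\qquad E_\zeta\in\mathcal O[[\tau]],\qquad E_\zeta\equiv\exp(\gamma_\zeta\tau^2)\pmod\varepsilon,\qquad\gamma_\zeta=\frac1{2(1+\zeta^2)}.$$
The two choices of $\zeta$ give independent solutions.

Attach to each $i$ the two *nodes* $\omega=r_iz_i$ and $\omega=-r_i/z_i$. Indexing the series by these $2p$ nodes, we obtain
$$v_j=\sum_\omega c_\omega\,\omega^jE_\omega(\varepsilon j),$$
where the $c_\omega$ are not all zero.

**Step 2: clusters.** Call two nodes equivalent if $|\omega-\omega'|\le|\varepsilon\omega|$. Form a graph whose vertices are the equivalence classes, with one edge for each $i$ joining the classes of its two nodes.

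The two nodes of $i$ have ratio $-z_i^2$, while the ratio of equivalent nodes has residue $1$. A cycle, including a loop or a double edge, would therefore give a relation $\prod(-z_i^2)^{\pm1}=1$. So the graph is a forest with $p$ edges, and it has at least $p+1$ vertices. Writing $p_C$ for the size of the class $C$, we get
$$\sum_C(2p_C-1)\le4p-(p+1)=3p-1.\tag{7.2}$$
A class contains at most one node of each $i$, so its numbers $\gamma$ are algebraically independent.

Discard the classes on which all $c_\omega$ vanish. In each remaining class $C$, choose a node $\omega_C$. The other nodes of $C$ have the form $\omega_C\exp(\varepsilon\nu)$ with $\nu\in\mathcal O$. So $C$ contributes $A_C\,\omega_C^jf_C(\varepsilon j)$ to $v_j$, where $A_C\ne0$, and $f_C\in\mathcal O[[\tau]]$ reduces to a function as in Lemma 7.1. Expanding the powers of $j$ in binomial coefficients gives
$$f_C(\varepsilon j)=\sum_{l\geq 0} e_{C,l}\,\varepsilon^l\binom jl,\qquad e_{C,l}\in\mathcal O,\qquad e_{C,l}\equiv f_C^{(l)}(0)\pmod\varepsilon .$$
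By Lemma 7.1, $e_{C,l}$ is a unit for some $l\le2p_C-2$.

**Step 3: counting zeros.** Consider the nonzero rational function
$$\Psi(X)=\sum_CA_C\sum_{l=0}^{3p}\frac{e_{C,l}\,(\varepsilon\omega_C)^l}{(X-\omega_C)^{l+1}} .$$
For $j\le3p$, the coefficient of $X^{-j-1}$ in its expansion at infinity is $v_j$. So $\Psi$ has a zero of order at least $3p$ at infinity.

The discs $D_C=\{|X-\omega_C|\le|\varepsilon\omega_C|\}$ are disjoint and contain all the poles. On $D_C$, put $X=\omega_C(1+\varepsilon U)$. Up to a constant factor, $\Psi$ is the sum of $\sum_le_{C,l}U^{-l-1}$ and a power series that converges for $|U|\le1$.

By Weierstrass preparation, the number of zeros minus the number of poles in $D_C$ is the largest exponent of $U$ whose coefficient has maximal absolute value. By Step 2, this exponent is at least $-(2p_C-1)$. A rational function has as many zeros as poles. So, by (7.2), $\Psi$ has at most $3p-1$ zeros outside the discs. This is a contradiction. $\square$

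### 7.3. Proof of Proposition 5.4

Let $a$ be large. Use the coordinates $\alpha_i=u_0^{(i)}$ and $\beta_i=u_1^{(i)}$, and regard (5.1) as a system in the $4b$ unknowns $x,r,\alpha,\beta$. Its equations have degree $O(1)$. Let $\Delta$ be its Jacobian determinant with respect to $r,\alpha,\beta$.

Fix a generic $x^*$ and then a generic $m$. Let $V$ be the set of solutions with $\Delta\prod_ir_i\alpha_i\neq0$. By the Claim in Section 5.2, $V$ has at least $Z_b$ points with $x=x^*$. The $x_i$ are local coordinates on $V$. The coefficients of the vector fields $\partial_i=\partial/\partial x_i$ are polynomials of degree $O(1)$ divided by $\Delta$.

The rational function $R=H_{a+1}/H_a$ has degree $a+1$. From $H_{a+1}'=(a+1)H_a$ and $H_a'=H_{a+1}-xH_a$, we get the Riccati equation
$$R'=q(x,R),\qquad\text{where }\ q(x,\eta)=a+1+x\eta-\eta^2 .$$
Define
$$\eta_i=\beta_i/\alpha_i,\qquad f_i=\eta_i-R(x_i),\qquad J_l=\det\big(\partial_h\eta_i-\delta_{ih}\,q(x_i,\eta_i)\big)_{i,h\le l},\qquad J_0=1.$$
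At points where $f_1=\dots=f_l=0$, the function $J_l$ is the Jacobian of $f_1,\dots,f_l$ with respect to $x_1,\dots,x_l$. It is nevertheless a quotient of polynomials of degree $O(1)$, which is what makes the estimates below uniform in $a$.

Let $n_l$ be the number of points of $V$ with
$$f_1=\dots=f_l=0,\qquad J_l\ne0,\qquad x_i=x_i^*\ \text{ for } i>l.$$
Then $n_0\ge Z_b$. We claim that
$$n_{l+1}\ge(a+1)\,n_l-O(a^l)\qquad(0\le l<b).\tag{7.3}$$

This suffices. It gives $n_b\ge Z_ba^b-O(a^{b-1})$. Each of these $n_b$ points yields a nonsingular solution of $F(b,a)$, with the right-hand side reindexed, by the local isomorphism
$$(\lambda_i,\mu_i,s_i)=\Big(\frac{\alpha_i}{r_i^{\,a}H_a(x_i)},\ r_ix_i,\ r_i^2\Big).$$
At most $2^b$ points yield the same solution.

**Step 1: a curve.** Let $C$ be defined by the conditions for $n_l$, except that $x=x_{l+1}$ is now free. It is a smooth curve with local coordinate $x$. The condition $f_i=0$ is the equation $\beta_iH_a(x_i)=\alpha_iH_{a+1}(x_i)$, of degree $a+2$. By Bézout's theorem, the closure of $C$ has degree $O(a^l)$.

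Let $\bar C$ be the smooth projective model of $C$, which may be disconnected. The *degree* of a function on $\bar C$ is its number of poles, with multiplicity. We have $\deg x\ge n_l$.

Call a function *bounded* if it is a quotient of polynomials of degree $O(1)$. Bounded functions have degree $O(a^l)$ on the components where they are defined. A prime denotes $d/dx$ along $C$. By Cramer's rule, the derivative of a bounded function is bounded.

Put $\eta=\eta_{l+1}$, $f=f_{l+1}$ and $g=\eta'-q(x,\eta)$. The Schur complement formula gives $g=J_{l+1}/J_l$, and the Riccati equation gives
$$f'=g+f\cdot(x-2\eta+f).\tag{7.4}$$
So every zero of $f$ at a point of $C$ where $g\ne0$ is simple, and it is counted by $n_{l+1}$.

**Step 2: components on which $g\equiv0$.** We show that $f\equiv0$ on such a component. Suppose not. Then $\eta$ is locally an algebraic function of $x$ that solves the Riccati equation and differs from $R$.

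Both $y=\exp\int(\eta-x)\,dx$ and $H_a$ solve $y''+xy'-ay=0$. In particular, $y$ extends to an entire function. Their Wronskian is $yH_af=c\,e^{-x^2/2}$ with $c\ne0$. So $P=e^{x^2/2}y$ is entire and algebraic, hence a nonzero polynomial. It satisfies
$$P''-xP'-(a+1)P=0,$$
which is impossible by comparing leading coefficients.

On these components we therefore have $\eta=R(x)$ and $(a+1)\deg x=\deg\eta=O(a^l)$. Discard them. On each remaining component $g\not\equiv0$, and so $f\not\equiv0$ by (7.4). The number of zeros of $f$ on what remains is
$$\deg f\ge(a+1)\deg x-\deg\eta\ge(a+1)\,n_l-O(a^l).$$

**Step 3: few zeros are lost.** Let $B$ be the finite set of remaining points of $\bar C$ that lie outside $C$ or are zeros of $g$. It remains to show that $f$ has $O(a^l)$ zeros on $B$, counted with multiplicity.

For $z\in B$, put $e_z=1+\operatorname{ord}_z(dx)$. If a function $\varphi$ has a zero or a pole at $z$, then $\varphi'/\varphi$ has order $-e_z$ there. If $f(z)=0$, dividing (7.4) by $f$ therefore gives
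$$\operatorname{ord}_zf\le\operatorname{ord}_zg+\max\{0,\ e_z,\ -\operatorname{ord}_zx,\ -\operatorname{ord}_z\eta\}.$$
The zeros of $g$ and the poles of $x$ and $\eta$ number $O(a^l)$.

To bound the $e_z$, note that at each $z\in B$ either one of the $4b$ coordinates has a pole, or one of $\Delta,r_i,\alpha_i,J_l,g$ has a zero. Call this function $\varphi$. It is not identically zero on the component of $z$, so $\max\{0,e_z\}$ is the order of the pole of the bounded function $\varphi'/\varphi$ at $z$. There are $O(1)$ choices of $\varphi$. Hence $\sum_{z\in B}\max\{0,e_z\}=O(a^l)$, and (7.3) follows. $\square$
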